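# Sharp Thresholds for Instantiating Random Assumption-based Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instantiation-based solvers for assumption-based argumentation (ABA) rely on discarding redundant arguments. In the worst case, exponentially many arguments remain. We ask which redundancy notions prevent this on typical inputs, and whether a better notion could do more. We answer both questions for a random model of possibly non-flat ABA that follows the benchmark generator of Lehtonen et al. (2024), with fixed parameters and maximum body size at least two. We compute four indices: for no pruning, for derivation redundancy, for assumption redundancy, and for the best selection of arguments that preserves closure and the attacks of closed sets. With high probability, the number of arguments over $n$ atoms is polynomial if the index is below one, and $2^{\Theta(n)}$ if it is above one. With at most one unary rule per atom on average, derivation redundancy does not move the threshold, while assumption redundancy attains the optimal one. With sufficiently many rules per atom, derivation redundancy gives polynomial size and assumption redundancy does not.

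## 1 Introduction

Assumption-based argumentation (ABA) [1] is one of the main formalisms of structured argumentation. A common way to evaluate an ABA framework (ABAF) is to construct its arguments and reason on the resulting graph. For non-flat ABAFs, in which assumptions can be derived, this graph is a bipolar argumentation framework (BAF) [12]. The cost of the approach depends on how many arguments have to be built.

Lehtonen, Rapberger, Toni, Ulbricht and Wallner [9] showed that polynomial instantiations with tractable verification do not exist in general, unless the polynomial hierarchy collapses. They also introduced three kinds of removable arguments: derivation redundant, expendable and assumption redundant ones. Their solver removes the first two kinds. On random benchmarks it solves every instance for some parameters and few for others. Their polynomial bounds cover atomic and additive ABAFs, and so say nothing about most of these parameter settings.

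This raises two questions. For which parameters does each redundancy notion give a polynomial instantiation? Could some other notion do so for more parameters?

To our knowledge, the number of ABA arguments has so far been bounded only in the worst case [8, 9]. Thresholds are known for the existence of extensions in random abstract frameworks [5]. The closest probabilistic results determine how many atoms are derivable in a random Horn formula [10] or hypergraph [2]. We have to count the ways in which an atom is derivable, and to decide how many of them are indispensable.

Our contributions are as follows.

- We define *faithful* sets of arguments, which preserve closure and the attacks of closed sets, and hence the semantics. Each notion of [9] yields such a set, but their combination need not. *(Section 3.1)*
- For a random model with fixed parameters, we locate the threshold between polynomial and exponential size for the full instantiation, for derivation redundancy, for assumption redundancy, and for the smallest faithful set. *(Sections 3.2 and 3.3)*
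- Above the last threshold, we show that with high probability every faithful set has $2^{\Omega(n)}$ arguments for a single contrary. *(Section 4.2)*
- Below it, we give a polynomial-time algorithm that finds a faithful set with high probability. This includes parameters for which each existing notion leaves exponentially many arguments. *(Section 4.3)*
- We evaluate the thresholds for the first benchmark set of [9]. *(Section 5)*

Our lower bounds concern selecting among the arguments of the given ABAF. They do not apply to translations that first rewrite the ABAF, such as the polynomial one for flat ABA in [8]. We do not treat parameters exactly on a threshold.

## 2 Background

**Assumption-based Argumentation.** An ABAF $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ has a finite set $\mathcal L$ of atoms, rules $p\leftarrow p_1,\dots,p_r$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. All rule bodies in this paper are non-empty. For $X\subseteq \mathcal L$, let $\mathit{Th}(X)$ be the least superset of $X$ closed under the rules.

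A set $S\subseteq\mathcal A$ is *closed* if it equals $\mathit{cl}(S)=\mathit{Th}(S)\cap\mathcal A$. It *attacks* $T$ if $\overline a\in\mathit{Th}(S)$ for some $a\in T$. It *defends* $a$ if it attacks every closed set that attacks $\{a\}$.

A closed set that does not attack itself is *admissible* if it defends its members. It is *complete* if it defends exactly its members, and *stable* if it attacks all other assumptions. As in [9], $\mathit{prf}'$ selects the maximal complete sets, and grounded semantics takes the intersection of the complete sets.

**Arguments and BAFs.** An *argument* $S\vdash p$ is a pair for which there is a derivation tree with root $p$ and leaf set $S\subseteq\mathcal A$, its *support*. Trees with the same root and support count as one argument.

Let $K$ be a set of arguments containing every $\{a\}\vdash a$. In the BAF $\mathcal F_D[K]$, the argument $S\vdash p$ attacks $T\vdash p'$ if $p=\overline a$ for some $a\in T$. It supports $\{a\}\vdash a$ for each $a\in\mathit{cl}(S)$. A set of arguments is closed if it contains everything it supports. Defense and the semantics are then defined as above [12].

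**Redundancy.** Following [9], an argument $S\vdash p$ is

- *derivation redundant* if there is an argument $S'\vdash p$ with $S'\subsetneq S$;
- *expendable* if $p$ is neither an assumption nor a contrary;
- *assumption redundant* if each of its trees has an assumption at a node that is neither the root nor a leaf.

We write $K_{\rm all}$ for the set of all arguments. Removing the derivation redundant ones gives $K_{\rm der}$, and removing the assumption redundant ones instead gives $K_{\rm asm}$.

**Probability.** An event holds *with high probability* (whp) if its probability tends to one. Besides textbook facts on concentration, Poisson approximation and branching processes, we use one result.

**Theorem 2.1** (Penrose [11, Theorem 1]). *Give $n$ vertices independent out-degrees from a fixed distribution with mean above one, and choose the target of each arc independently and uniformly. For some $c>0$, whp there is a strongly connected component with at least $cn$ vertices.*

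## 3 Thresholds for BAF Generation

### 3.1 Faithful Instantiations

To compare the known notions with ones not yet proposed, we state what a pruning must retain.

**Definition 3.1.** Let $K$ be a set of arguments containing every $\{a\}\vdash a$. A set $S\subseteq\mathcal A$ is *$K$-closed* if it contains every assumption $a$ for which $K$ has an argument $T\vdash a$ with $T\subseteq S$. We call $K$ *faithful* if, for every $K$-closed $S$ and every assumption or contrary $p\in\mathit{Th}(S)$, it has an argument $T\vdash p$ with $T\subseteq S$.

Thus $K$ must detect every non-closed set and witness every attack made by a closed set. Expendable arguments are never needed for this.

**Proposition 3.2.** *The sets $K_{\rm all}$, $K_{\rm der}$ and $K_{\rm asm}$ are faithful. If $K$ is faithful, then $S\mapsto\{(T\vdash p)\in K\mid T\subseteq S\}$ is a bijection between the extensions of $D$ and of $\mathcal F_D[K]$ under complete, $\mathit{prf}'$, grounded and stable semantics.*

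The intersection $K_{\rm der}\cap K_{\rm asm}$ need not be faithful.

**Example 3.3.** Take assumptions $a,b,c$, rules $b\leftarrow a$ and $p\leftarrow a,b$, and $\overline c=p$, with the other contraries underivable. The only complete set is $\{a,b\}$. There are two arguments for $p$: the argument $\{a,b\}\vdash p$ is derivation redundant, and $\{a\}\vdash p$ is assumption redundant. Removing both leaves $c$ unattacked.

So the non-redundant core of [9, Section 3.2], which removes both kinds, does not always preserve the semantics, contrary to what is stated there. The solver of [9] keeps assumption redundant arguments and is not affected.

### 3.2 Random ABAFs

Throughout, fix $0<\alpha<1$, $0\le\rho<1$, and integers $m\ge1$ and $w\ge2$.

**Definition 3.4.** The random ABAF $D_n$ has $n$ atoms and is drawn by the following independent choices.

- Each atom is an assumption with probability $\alpha$.
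- Each non-assumption is a head. Each assumption is a head with probability $\rho$.
- Each head gets a number of rules uniform in $\{1,\dots,m\}$.
- Each rule gets a number of body *slots* uniform in $\{1,\dots,w\}$.
- Each slot and each contrary is filled with a uniformly random atom.

This follows benchmark set 1 of [9], where $m$ and $w$ are called $mr$ and $ms$. We read the ratios given there as probabilities and fill slots with replacement. The case $\rho=0$ is flat ABA. The excluded case $w=1$ is additive, and so has at most quadratically many arguments [9].

A rule is *unary* if it has one slot. Put $\beta=1-\alpha+\alpha\rho$, the probability of being a head, and

$$g(z)=\frac1w\sum_{j=1}^w z^j,\qquad h(y)=1-\frac1m\sum_{j=1}^m(1-y)^j,$$

$$f(z)=\alpha+(1-\alpha)h(g(z)),\qquad f_0(z)=\beta\,h(g(z)).$$

Here $h(g(z))$ is the probability that a head has a rule whose body lies in a given set of $zn$ atoms. The mean number of unary rules per atom is
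$$\kappa=f_0'(0)=\frac{\beta(m+1)}{2w}.$$
We need four numbers in $[0,1]$:

- $q$, the least fixed point of $f$;
- $\eta$, the least solution of $\eta=e^{-\kappa(1-\eta)}$;
- $q_0$, the least fixed point of $z\mapsto\eta f(z)$;
- $s$, the least positive fixed point of $f_0$ if $\kappa>1$, and $0$ otherwise.

Finally, let

$$\Lambda=h'(0)g'(q),\qquad \Lambda_0=\eta\,h'(0)g'(q_0),\qquad \Lambda_1=h'(g(s))g'(q),\qquad \Lambda^*=\max(\Lambda_0,\Lambda_1).$$

Since $q_0\le q$ and $h$ is concave, $\Lambda^*\le\Lambda$. If $\kappa\le1$, then $\Lambda_0=\Lambda_1=\Lambda$.

### 3.3 The Four Thresholds

Let $K_{\rm opt}$ be a faithful set of minimum size. We assign an index to each of the four sets:

$$\lambda_{\rm all}=\beta\Lambda,\qquad \lambda_{\rm asm}=(1-\alpha)\Lambda,\qquad \lambda_{\rm der}=\beta\Lambda^*,\qquad \lambda_{\rm opt}=(1-\alpha)\Lambda^*.$$

**Theorem 3.5.** *Let $i\in\{\rm all,asm,der,opt\}$. There are constants $c,C>0$, depending on $\alpha,\rho,m,w$, such that the following hold for $D_n$.*

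1. *If $\lambda_i>1$, then whp $K_i$ has at least $2^{cn}$ arguments for a single contrary.*
2. *If $\lambda_i<1$, then whp $|K_i|\le n^C$. Moreover, a polynomial-time algorithm whp outputs $K_i$ or, for $i=\rm opt$, a faithful set of size at most $n^C$.*

There are never more than $n2^n$ arguments, so part 1 is tight up to the constant in the exponent. It also shows that removing expendable arguments moves none of the thresholds.

The other two notions act on different factors of the index. Assumption redundancy replaces $\beta$ by $1-\alpha$, and derivation redundancy replaces $\Lambda$ by $\Lambda^*$. Both gains can be had together, and no faithful pruning moves the threshold further.

**Corollary 3.6.** *If $\kappa\le1$, in particular if $m<2w$, then $\lambda_{\rm der}=\lambda_{\rm all}$ and $\lambda_{\rm asm}=\lambda_{\rm opt}$. If $\alpha,\rho,w$ are fixed and $m\to\infty$, then $\lambda_{\rm asm}\to\infty$ and $\lambda_{\rm der}\to0$.*

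**Example 3.7.** Let $w=2$.

- For $(\alpha,\rho,m)=(0.6,0.5,2)$, we have $\lambda_{\rm der}=1.575$ and $\lambda_{\rm asm}=0.9$. The implemented pruning is exponential, and the unimplemented one is polynomial.
- For $(\alpha,\rho,m)=(0.4,0.8,5)$, we have $\lambda_{\rm asm}=2.7$, $\lambda_{\rm der}\approx1.21$ and $\lambda_{\rm opt}\approx0.79$. Both notions leave exponentially many arguments, yet a polynomial faithful set exists.
- For $\alpha=\rho=0.2$, the index $\lambda_{\rm opt}$ is $0.8$ at $m=1$, is $1.8$ at $m=2$, and is below one for large $m$. As rules are added, the optimal size goes from polynomial to exponential and back.

## 4 BAF Generation on Either Side of the Thresholds

We work in a more general model, which also describes the pieces into which we will cut $D_n$.

The *shape* of an atom says whether it is an assumption and lists the slot numbers $r_1,r_2,\dots\in\{1,\dots,w\}$ of its at most $m$ rules. Its *record* consists of its shape and the contents of its at most $d=mw$ slots. Let $\nu$ be a law on shapes under which assumptions have positive probability. The model $H(n,\nu)$ has $n$ atoms with independent shapes of law $\nu$ and independent uniform slots. We disregard contraries for now.

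We treat two *modes* together. In *full mode* every atom is *expandable*, and we put $\gamma=\beta$. In *cut mode* only non-assumptions are expandable, and we put $\gamma=1-\alpha$. Full mode serves for $K_{\rm all}$ and $K_{\rm der}$, and cut mode for $K_{\rm asm}$ and $K_{\rm opt}$. Define

$$F_\nu(z)=1-\mathbb E\Big[\mathbf 1_{\text{non-assumption}}\prod_i(1-z^{r_i})\Big],\qquad \mu_\nu(z)=\mathbb E\Big[\mathbf 1_{\text{expandable}}\sum_i r_iz^{r_i-1}\Big].$$

For $0<y\le1$, put $\lambda_\nu(y)=y\,\mu_\nu(z)$, where $z$ is the least fixed point of $yF_\nu$. Let $\kappa_\nu$ be the mean number of unary rules per atom. Let $\eta_\nu$ be the extinction probability of a branching process with Poisson$(\kappa_\nu)$ offspring.

For the law of $D_n$ we have $F_\nu=f$, $\mu_\nu=\gamma h'(0)g'$ and $\eta_\nu=\eta$. Hence
$$\lambda_\nu(1)=\gamma\Lambda,\qquad \lambda_\nu(\eta_\nu)=\gamma\Lambda_0. \tag{1}$$

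### 4.1 Splitting Off the Cascade

When $\kappa>1$, a single atom can derive a constant fraction of all atoms. For an atom $x$, let $L(x)$ consist of $x$ and the atoms from which $x$ follows by unary rules. Let $G(x)=\mathit{Th}(\{x\})$. Deriving any atom of $L(x)$ yields all of $G(x)$.

**Lemma 4.1.** *Let $\kappa>1$. Then $f_0'(s)\le1/\kappa$. For every $\delta>0$, whp $D_n$ has an atom $x$ and an assumption $a$ such that $|L(x)|/n$ is within $\delta$ of $1-\eta$, and both $|G(x)|/n$ and $|G(a)|/n$ are within $\delta$ of $s$.*

Two smaller frameworks describe what happens before and after this cascade.

- $D^0_x$ is obtained by deleting $L(x)$ and every rule that mentions an atom of $L(x)$.
- $D^1_x$ is obtained by deleting $G(x)$ and the rules with heads in $G(x)$, and erasing the slots that hold atoms of $G(x)$. No body becomes empty, because $G(x)$ is closed under the rules.

**Lemma 4.2.** *Let $\kappa>1$ and fix $x$. Conditioned on $L(x)=L$, the framework $D^0_x$ is distributed as $H(n-|L|,\nu_0)$. Conditioned on $G(x)=G$, the framework $D^1_x$ is distributed as $H(n-|G|,\nu_1)$. The laws $\nu_0$ and $\nu_1$ depend continuously on $|L|/n$ and $|G|/n$. At the values $1-\eta$ and $s$, respectively,*
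$$\lambda_{\nu_0}(1)=\gamma\Lambda_0,\qquad\lambda_{\nu_1}(1)=\gamma\Lambda_1,\qquad\eta_{\nu_1}=1,$$
*and every shape that can occur in $D_n$ has positive probability under $\nu_1$.*

### 4.2 A Lower Bound for Faithful Instantiations

Finding many derivations is not enough, since one small support might make all of them redundant. The following notion rules this out.

**Definition 4.3.** Sets $X_1,X_2,\ldots\subseteq\mathcal A$ are *separated* for $p$ if each derives $p$ and no intersection of two of them does.

No argument for $p$ has its support in two such sets. Each set contains a minimal support of $p$. If the sets are closed, each also contains the support of an argument for $p$ from any given faithful set.

A *switch* is a non-assumption with exactly two rules, both unary. In full mode, an assumption whose only rule is unary also counts as a switch. A law is *rich* if it gives positive probability to a switch, to an assumption without rules, and to a non-assumption whose only rule has two slots.

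**Proposition 4.4.** *Let $\nu$ be rich and $c_0>0$. There is $c>0$ such that, for all $\nu'$ close enough to $\nu$ and every fixed set $Z$ of at least $c_0n$ atoms, the following hold in $H(n,\nu')$ with probability $1-e^{-\Omega(n)}$.*

1. *If $\lambda_\nu(1)>1$, some $p\in Z$ has at least $2^{cn}$ arguments. In cut mode, none of these is assumption redundant.*
2. *If $\lambda_\nu(\eta_\nu)>1$, some $p\in Z$ has at least $2^{cn}$ separated sets. In cut mode, these are closed.*

The proof grows a derivation with linearly many independent binary choices. It also follows the consequences of each atom used, to ensure that no other rule offers a shortcut. This is related to the search for large induced trees in sparse random graphs [3, 4]. Here the tree must in addition be a derivation, and must remain isolated under deduction.

### 4.3 Polynomial Instantiations

Let $Q=\mathit{Th}(\mathcal A)$. The *cone* of $p\in Q$ is the least set that contains $p$ and, with each expandable atom, the bodies of all its rules whose body lies in $Q$.

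**Proposition 4.5.** *If $\lambda_\nu(1)<1$, there is $C$ such that, for all $\nu'$ close enough to $\nu$, every cone of $H(n,\nu')$ has at most $C\log n$ atoms with probability $1-O(n^{-2})$.*

For a framework $D$, let $\mathcal B(D)$ be the family of assumption sets contained in a union of at most $w$ cones. If cones are logarithmic, this family has polynomial size. It contains all supports of $K_{\rm all}$ in full mode, and all supports of $K_{\rm asm}$ in cut mode.

In the presence of a cascade, the cones of $D_n$ can be large although those of both pieces are small. We then use the following procedure.

**Algorithm 1.**

1. Try all atoms $x$ until all cones of $D^0_x$ and $D^1_x$ have at most $C\log n$ atoms. Fail if there is no such $x$.
2. Let $\mathcal B$ consist of the sets $T\cup U$, where $T$ is a singleton assumption set or belongs to $\mathcal B(D^0_x)$, and $U\in\mathcal B(D^1_x)$.
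3. For each $V\in\mathcal B$ and $p\in\mathit{Th}(V)$, output one argument for $p$ with a minimal support inside $V$.

**Proposition 4.6.** *Algorithm 1 runs in polynomial time. If it does not fail, it outputs $K_{\rm der}$ in full mode and a faithful set in cut mode. If $\kappa>1$ and $\gamma\Lambda^*<1$, then for a suitable $C$ it whp does not fail on $D_n$.*

## 5 Comparison with the Benchmarks

Table 1 evaluates the indices for the non-additive settings of benchmark set 1 in [9]. The solver ABABAF of that paper removes derivation redundant and expendable arguments, so its index is $\lambda_{\rm der}$.

| $w$ | $m$ | $(0.2,0.2)$ | $(0.2,0.5)$ | $(0.4,0.2)$ | $(0.4,0.5)$ | solved |
|---|---|---|---|---|---|---|
| 2 | 1 | 0.84 / 0.80 | 0.90 / 0.80 | 1.02 / 0.90 | 1.20 / 0.90 | 70 |
| 2 | 2 | 1.89 / 1.80 | 2.03 / 1.80 | 1.53 / 1.35 | 1.80 / 1.35 | 54 |
| 2 | 5 | 1.45 / 1.38 | 1.14 / 1.01 | 2.85 / 2.51 | 1.81 / 1.36 | 50 |
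| 5 | 1 | 0.30 / 0.29 | 0.32 / 0.29 | 0.53 / 0.47 | 0.62 / 0.47 | 80 |
| 5 | 2 | 0.51 / 0.48 | 0.54 / 0.48 | 1.47 / 1.29 | 1.72 / 1.29 | 54 |
| 5 | 5 | 7.56 / 7.20 | 8.10 / 7.20 | 6.12 / 5.40 | 7.20 / 5.40 | 11 |

*Table 1: Rounded values of $\lambda_{\rm der}$ / $\lambda_{\rm opt}$ for each $(\alpha,\rho)$. The last column, taken from [9], gives the instances out of 80 that ABABAF solved under complete semantics.*

The benchmarks lie on both sides of the threshold. The only row with $\lambda_{\rm der}<1$ throughout is also the only one that was solved completely, although it is neither atomic nor additive. The row with the largest indices has the fewest solved instances. The instances have at most 200 atoms, so this agreement with an asymptotic theorem is only indicative.

## 6 Conclusion

Away from the critical parameter values, we have determined when random ABAFs have polynomial faithful instantiations, and which redundancy notions find them. If unary rules are sparse, eliminating assumption redundancy attains the optimal threshold. If they are dense enough to cause a cascade, Algorithm 1 does. Applying both existing eliminations at once is not an alternative, since it can change the extensions.

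The growth rate at index exactly one remains open, as does the exact degree of the polynomial below it.

## A Omitted Proofs of Section 3.1

**Proof of Proposition 3.2.** Every derivable atom has a minimal support, so $K_{\rm all}$ and $K_{\rm der}$ are faithful. Let $S$ be $K_{\rm asm}$-closed, and take a tree with leaves in $S$. By induction from the leaves, every assumption in the tree belongs to $S$. Cutting at the topmost assumptions below the root gives an argument of $K_{\rm asm}$ with support in $S$. So $K_{\rm asm}$ is faithful.

Now let $K$ be faithful, and write $K(S)$ for its arguments with support in $S$. An argument $T\vdash p$ is defended exactly when all $\{a\}\vdash a$ with $a\in T$ are. Hence every complete extension of the BAF has the form $K(S)$.

If $S$ is closed, so is $K(S)$. Conversely, if $K(S)$ is closed, then $S$ is $K$-closed, and faithfulness gives $\mathit{cl}(S)\subseteq S$.

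Let $S$ be closed. By faithfulness, $K(S)$ attacks $T\vdash p$ iff $S$ attacks $T$. Therefore $K(S)$ defends $\{a\}\vdash a$ iff $S$ attacks $\mathit{cl}(T)$ for every $(T\vdash\overline a)\in K$. These sets $\mathit{cl}(T)$ are closed attackers of $a$, and every closed attacker contains one of them. The condition thus says that $S$ defends $a$.

It follows that $S$ is admissible, complete or stable iff $K(S)$ is. Stable extensions are complete, and $S\mapsto K(S)$ is an order embedding that preserves intersections and the empty set. This gives the claim for all four semantics. ∎

## B Omitted Proofs of Section 4.1

The first lemma is a standard exploration argument; compare [6, 7, 10].

**Lemma B.1.** *Let $(X,\varphi)$ be $(\mathit{Th}(\mathcal A),F_\nu)$ in $H(n,\nu)$, or one of $(G(x),f_0)$ and $(L(x),\,z\mapsto1-e^{-\kappa z})$ in $D_n$. With probability $1-O(n^{-2})$, uniformly in $\nu$, the number $\tau=|X|/n$ satisfies*
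$$|\varphi(\tau)-\tau|\le n^{-1/4}\qquad\text{and}\qquad\varphi(z)\ge z-n^{-1/4}\ \text{ for }0\le z\le\tau.$$

*Proof.* Process the atoms in an order $v_1,\dots,v_n$. At each step take an unprocessed atom already known to be in $X$ if there is one, and any unprocessed atom otherwise.

In the first two cases, reveal all shapes at the start, and at step $t$ reveal which slots hold $v_t$. The steps at which the slots are revealed are independent and uniform. Let $Y_t$ count the atoms having a rule with body in $\{v_1,\dots,v_t\}$, together with the assumptions in the first case. Then $Y_t$ is binomial with parameters $n$ and $\varphi(t/n)$.

In the third case, reveal the record of $v_t$ at step $t$. Let $Y_t$ count the distinct atoms seen as bodies of unary rules. The revealed records are independent and identically distributed, so $\mathbb EY_t=n\varphi(t/n)+O(1)$.

In all cases, the bounded differences inequality gives $|Y_t-n\varphi(t/n)|\le n^{2/3}$ for all $t$ with the required probability. Up to step $|X|$, the atoms known to be in $X$ are those counted by $Y_t$, and possibly $x$. There are at least $t$ of them for $t\le|X|$, and exactly $t$ for $t=|X|$. Both claims follow. ∎

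**Proof of Lemma 4.1.** As $\kappa>1$, we have $m\ge2$. We first show
$$h'(0)h'(y)\le (h(y)/y)^2\qquad(0<y\le1). \tag{2}$$
Put $t=1-y$, $P(t)=\sum_{i<m}(m-i)t^i$ and $R(t)=\sum_{i<m}(i+1)t^i$. Then $mh(y)/y=P(t)$, $mh'(y)=R(t)$ and $mh'(0)=P(1)$. So (2) says that $\Delta=P^2-P(1)R$ is non-negative on $[0,1)$.

For $i<m$, the coefficient of $t^i$ in $\Delta$ is
$$(i+1)\big(m^2-mi+i(i-1)/6-P(1)\big).$$
The second factor is positive at $i=0$ and decreasing in this range. The coefficients with $i\ge m$ are non-negative. By Descartes' rule of signs, $\Delta$ has at most two positive roots, counted with multiplicity. Since $R(1)=P(1)$ and $R'(1)=2P'(1)=(m^3-m)/3$, it has a double root at $1$. As $\Delta(0)>0$, this proves (2).

Now put $u=1+s+\dots+s^{w-1}$ and $y=g(s)=su/w$. From $s=\beta h(y)$ we get $h(y)/y=w/(\beta u)$. Comparing coefficients gives $g'(s)\le u^2/w$. By (2),
$$f_0'(s)=\beta h'(y)g'(s)\le\beta\cdot\frac{w^2}{\beta^2u^2h'(0)}\cdot\frac{u^2}{w}=\frac1\kappa.$$

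For the second claim, draw an arc from the head of each unary rule to its body. By Theorem 2.1, whp some strongly connected component has at least $cn$ atoms. For $x$ in this component, both $L(x)$ and $G(x)$ contain the component.

In the exploration of Lemma B.1, each processed atom is independently an assumption with probability $\alpha$. So the probability that some $L(x)$ has at least $cn$ atoms and no assumption is at most $n(1-\alpha)^{cn}$. Choose an assumption $a\in L(x)$. Then $G(a)\supseteq G(x)$.

Whp Lemma B.1 holds for all atoms at once. Both $f_0$ and $1-e^{-\kappa z}$ exceed $z$ between zero and their least positive fixed points, which are $s$ and $1-\eta$. Both fall below $z$ immediately afterwards. Since our three sets have at least $cn$ atoms, Lemma B.1 places their relative sizes within $\delta$ of these fixed points. ∎

**Proof of Lemma 4.2.** The event $L(x)=L$ depends only on the records of atoms in $L$. The other records remain independent, with their original law. With $y=1-|L|/n$, a rule with $r$ slots survives with probability $y^r$, and its slots are then uniform outside $L$. Hence
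$$F_{\nu_0}(u)=f(yu),\qquad \mu_{\nu_0}(u)=\gamma y\,h'(0)g'(yu).$$
For $y=\eta$, the least fixed point of $F_{\nu_0}$ is $q_0/\eta$. This gives $\lambda_{\nu_0}(1)=\gamma\Lambda_0$.

The event $G(x)=G$ says that $x$ derives all of $G$ within $G$, and that no atom outside $G$ has a rule with body in $G$. So the outside records remain independent, each conditioned on the latter property. With $y=|G|/n$, that property has probability $1-f_0(y)>0$. Slots that are not erased are independent and uniform outside $G$.

Take $y=s$, so that $1-f_0(y)=1-s$, and put $z=s+(1-s)u$. Then
$$1-F_{\nu_1}(u)=\frac{1-f(z)}{1-s},\qquad \mu_{\nu_1}(u)=\gamma\,h'(g(s))\,g'(z).$$
For the second identity, consider a head with $j$ rules and distinguish one rule and one of its slots. The other rules must not have their body in $G$, and the average of $j(1-g(s))^{j-1}$ is $h'(g(s))$. The distinguished slot lies outside $G$ with probability $1-s$, which cancels the normalization. Each other slot of that rule contributes $s+(1-s)u=z$.

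On $[0,s]$ we have $f(z)>f_0(z)\ge z$, so $q>s$. The least fixed point of $F_{\nu_1}$ therefore corresponds to $z=q$, and $\lambda_{\nu_1}(1)=\gamma\Lambda_1$. Setting $u=0$ in full mode gives $\kappa_{\nu_1}=f_0'(s)<1$, so $\eta_{\nu_1}=1$. Finally, any original shape is retained with positive probability, since all its slots may lie outside $G$. ∎

## C Omitted Proofs of Section 4.2

**Proof of Proposition 4.4.** We prove part 2 and obtain part 1 at the end. We describe a bounded search in an idealized tree, transfer it to $H(n,\nu')$, and repeat it linearly often.

*Step 1: the ideal tree.* The root draws a shape from $\nu$ and has one child per slot. Each child does the same, independently.

Each node also gets an independent *halo*. A *scan* of a node returns, for every shape $\omega$ and every slot of $\omega$, an independent Poisson$(\nu(\omega))$ number of new atoms of shape $\omega$. These hold the scanned node in that slot and new atoms in their other slots. A returned atom is scanned in turn if that slot forms a unary rule. The halo consists of all returned atoms.

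Call a node *quiet* if its halo is finite. The scanned atoms form a Poisson$(\kappa_\nu)$ branching process, so a node is quiet with probability $\eta_\nu$.

No node is *$0$-solid*. A node is *$(j+1)$-solid* if it is quiet and either is an assumption or has a rule whose body nodes are all $j$-solid. The probability $z_j$ of being $j$-solid satisfies $z_0=0$ and $z_{j+1}=\eta_\nu F_\nu(z_j)$. It increases to the least fixed point of $\eta_\nu F_\nu$.

Call a node at depth $\ell$ a *tip* if, for each $i<\ell$:

- its ancestor at depth $i$ is quiet and expandable;
- the other body nodes of the rule leading from that ancestor towards it are $(\ell-i-1)$-solid.

Which nodes are tips depends only on the shapes and halos at depths below $\ell$. The expected number of tips is
$$\prod_{j=0}^{\ell-1}\eta_\nu\,\mu_\nu(z_j).$$
All factors are positive, because switches have unary rules, and they tend to $\lambda_\nu(\eta_\nu)>1$. Fix $\ell$ so that the product exceeds one.

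The tips, their own tips, and so on form a supercritical branching process. Let $\pi>0$ be its survival probability. A tip of any generation comes with a *context*: a derivation of the root from that tip and from assumptions, in which all nodes other than the tip are quiet. We stop the side derivations at assumptions. In cut mode, a context thus uses no rule whose head is an assumption.

*Step 2: gadgets.* Fix a switch shape of positive probability. If it has two rules, we call the first child the *stop* and the second the *exit*, and we require the stop to be an assumption without rules. If the switch is an assumption, it is its own stop and its child is the exit.

Fix a power of two $M\ge12/\pi$. The *pattern* is the following finite tree.

- Its root is a non-assumption with a single rule, which has two slots.
- The first child is a switch, called the *choice*. Its exit is an assumption without rules.
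- The second child starts a complete binary tree whose inner nodes have the shape of the pattern's root. Its $M$ leaves are switches, and their exits are called *buds*.

All pattern nodes except the buds must be quiet. Nothing is required of the buds. A *gadget* is a context with the pattern attached at its tip.

By richness, the tips of a given generation carry the pattern independently with a fixed positive probability. On survival, the generation sizes tend to infinity. Hence for some $k$, a tip of generation $k$ carries the pattern with probability at least $\pi/2$.

A *trial* reads the shapes and halos of all nodes at depths below $k\ell$. It then tests for the pattern at each tip of generation $k$. Each test proceeds from the top, stops at the first mismatch, and never reads a bud. The trial *succeeds* if it finds a gadget, and in that case we select one.

We abandon a halo, and regard its node as not quiet, once it exceeds a constant size. The number of tree nodes involved is bounded independently of this constant. If the constant is large enough, the trial still succeeds with probability at least $\pi/3$. It now makes at most $J$ readings and at most $J$ scans, for a constant $J$.

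*Step 3: trials in $H(n,\nu')$.* Reading an atom reveals its record. A scan of $y$ asks the unread atoms, one by one, whether their record mentions $y$, and reads those that do. An atom is *touched* once it has been read, mentioned in a read record, or chosen to start a trial.

A reading is *regular* if all atoms that the ideal trial regards as new are distinct and untouched. For a tree node, these are the contents of its slots. In a scan of $y$, they are the atom read and the contents of all its slots except one that holds $y$. A trial is *aborted* at its first irregular reading.

Given any history, the unread records are independent, and each is conditioned only on avoiding some set of touched atoms. Suppose that at most $\varepsilon n$ atoms are touched and that $\nu'$ is within $\varepsilon$ of $\nu$. Each conditioning event then has probability $1-O(\varepsilon)$, which has two consequences.

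- Reading a tree node is regular with probability $1-O(\varepsilon)$, and the law of its shape is within $O(\varepsilon)$ of $\nu$.
- In a scan of $y$, each untouched atom independently has shape $\omega$ and holds $y$ in a given slot with probability $(\nu(\omega)+O(\varepsilon))/n$. An irregular reading occurs with probability $O(\varepsilon+1/n)$. By Poisson approximation, the outcome is within total variation distance $O(\varepsilon+1/n)$ of the ideal one.

So a trial from an unread atom can be coupled with the ideal trial, except with probability $O(J(\varepsilon+1/n))$. Fix $\varepsilon<c_0$ so small that, for large $n$ and every such history, a trial succeeds with probability at least $\pi/4$ and is aborted with probability at most $1/(d+1)$.

*Step 4: growth.* Keep a list of waiting buds, initially empty. In each round, remove a bud from the list and run a trial from it. If the list is empty, start afresh from an untouched atom of $Z$.

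After a success, add the $M$ new buds. After an abort, discard the waiting buds that were read or mentioned in the irregular reading. There are at most $d+1$ of these. In this way every waiting bud is unread and occurs in exactly one read slot.

Run $t=\lfloor\varepsilon n/(J(d+1)+1)\rfloor$ rounds, so that at most $\varepsilon n$ atoms are ever touched. The length of the list has bounded increments, with conditional expectation at least
$$M\pi/4-1-1\ge1.$$
By Azuma's inequality, at least $t/2$ buds are waiting at the end, with probability $1-e^{-\Omega(n)}$. All of them descend from the last fresh start $p\in Z$. The tree of gadgets rooted at $p$ therefore has $N\ge t/(2M)=\Omega(n)$ gadgets.

*Step 5: there are no shortcuts.* Let $W$ consist of the atoms of these $N$ gadgets, omitting the buds that did not start a successful trial. A *tree rule* is a rule used in one of the gadgets whose body lies in $W$. Let $W'$ consist of $W$ and the scanned atoms in the halos of its members.

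Every $y\in W'$ was scanned completely. By regularity and the property of waiting buds, the only slot holding $y$ that was read before this scan is the slot joining $y$ to its parent in the tree, if it has one. That slot belongs to a tree rule.

Every other slot holding $y$ was found by the scan. The atom owning it, and the contents of that atom's other slots, were first touched by that reading. In contrast, an atom of $W$ is first touched as a fresh start or as a child of a tree node. An atom of $W'\setminus W$ is first touched by being read in a scan. Hence the owner lies outside $W$, and its other slots hold atoms outside $W'$.

It follows that a rule with body in $W'$ is either a tree rule or a unary rule with head in $W'\setminus W$. Therefore:

> $(*)$ If $X\subseteq W'$, then $\mathit{Th}(X)\subseteq W'$, and $\mathit{Th}(X)\cap W$ is generated from $X\cap W$ by tree rules alone.

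*Step 6: the separated sets.* Let $\chi$ select the stop or the exit at each of the $N$ choices. At every other switch, select the exit if it lies in $W$, and the stop otherwise. This defines a derivation of $p$ that passes through all $N$ gadgets. Call its support $S_\chi$.

Suppose $\chi$ and $\chi'$ differ at a choice $v$. Then $S_\chi\cap S_{\chi'}$ contains neither the stop nor the exit of $v$. It also contains no ancestor of $v$, and no stop of a switch above $v$. Going up from $v$, we see that tree rules derive none of the atoms on the path to $p$ from this intersection. By $(*)$, the $2^N$ sets $S_\chi$ are separated for $p$.

In cut mode, no tree rule has an assumption as its head. So $(*)$ gives $\mathit{cl}(S_\chi)\subseteq W'$ and $\mathit{cl}(S_\chi)\cap W=S_\chi$. Applying $(*)$ again shows that the closed sets $\mathit{cl}(S_\chi)$ are separated for $p$. This proves part 2.

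For part 1, omit all scans and regard every node as quiet. Steps 1–4 hold with $1$ in place of $\eta_\nu$. The $2^N$ derivations of Step 6 have distinct supports, and in cut mode they have assumptions only at their leaves. ∎

## D Omitted Proofs of Section 4.3

**Proof of Proposition 4.5.** Let $z^*$ be the least fixed point of $F_\nu$, and put
$$\psi_\nu(z)=\frac{z\,\mu_\nu(z)}{F_\nu(z)}.$$
On $[0,z^*]$ we have $z\le F_\nu(z)$, and so $\psi_\nu(z)\le\mu_\nu(z^*)<1$. Differentiation gives $F_\nu'(z^*)\le\mu_\nu(z^*)<1$.

If $z^*=1$, put $z^+=1$. Otherwise take $z^+$ slightly above $z^*$, so that $F_\nu(z^+)<z^+$. By continuity we can arrange that, for some $\delta>0$ and all $\nu'$ near $\nu$, we have $\psi_{\nu'}\le1-\delta$ on $[0,z^+]$. By Lemma B.1, $|Q|\le z^+n$ with probability $1-O(n^{-2})$.

The set $Q$ depends on all records, so we sum over its possible values. For a fixed set $P$ of atoms, let $E_P$ be the event that $P$ is exactly the set of atoms that are assumptions or have a rule with body in $P$. The event $Q=P$ implies $E_P$. With $z=k/n$,
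$$\sum_{|P|=k}\Pr(E_P)=\binom nk F_{\nu'}(z)^k\big(1-F_{\nu'}(z)\big)^{n-k}\le1. \tag{3}$$

The event $E_P$ imposes a separate condition on each record, so the records remain independent given $E_P$. For expandable $x\in P$, let $\xi_x$ be the total number of slots in its rules with body in $P$. For other $x\in P$, let $\xi_x=0$. Then $0\le\xi_x\le d$, and for $z\le z^+$,
$$\mathbb E[\xi_x\mid E_P]=\psi_{\nu'}(z)\le1-\delta.$$

Explore the cone of $p\in P$ one atom at a time, using $P$ in place of $Q$. If it has more than $t$ atoms, then the first $t$ values of $\xi$ sum to at least $t$. By Hoeffding's inequality, this has conditional probability at most $e^{-2\delta^2t/d^2}$.

Summing over $p$, over $k\le z^+n$, and over $P$ by (3), we bound the probability of a cone with more than $t$ atoms by
$$O(n^{-2})+n(n+1)e^{-2\delta^2t/d^2}.$$
Take $t=\lfloor C\log n\rfloor$ with $C$ large. ∎

**Proof of Proposition 4.6.** The family $\mathcal B$ has polynomial size, and a minimal support inside $V$ can be found by greedy deletion. So the algorithm runs in polynomial time.

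*Claim.* Let $S\subseteq\mathcal A$. In cut mode, assume that $\mathit{cl}(V)\subseteq S$ whenever $V\in\mathcal B$ and $V\subseteq S$. Then every $p\in\mathit{Th}(S)$ follows from some $V\in\mathcal B$ with $V\subseteq S$.

To see this, write $L=L(x)$ and $G=G(x)$. First, any collection of at most $w$ atoms derivable from $S\setminus L$ in $D_x^0$ follows from a single subset of $S$ in $\mathcal B(D^0_x)$. In full mode, take the leaves of their derivations. In cut mode, the hypothesis makes $S\setminus L$ closed under the arguments of $D^0_x$ that are not assumption redundant. By Proposition 3.2 it is closed in $D^0_x$. We may therefore stop each derivation at its topmost assumptions, which lie in $S$ and in the cone of its root.

If $\mathit{Th}(S)$ avoids $L$, all derivations from $S$ lie in $D^0_x$, and the claim follows.

Otherwise, either $S$ meets $L$, or some rule with head in $L$ has its body derivable from $S$ in $D^0_x$. In both cases, some $T\subseteq S$ that is a singleton or belongs to $\mathcal B(D^0_x)$ derives an atom of $L$, and hence all of $G$. Consequently
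$$\mathit{Th}(S)=G\cup\mathit{Th}_{D^1_x}(S\setminus G),\qquad \mathit{Th}(T\cup U)\supseteq G\cup\mathit{Th}_{D^1_x}(U)\quad\text{for }U\in\mathcal B(D^1_x).$$
In cut mode, the hypothesis applied to the sets $T\cup U$ shows as before that $S\setminus G$ is closed in $D^1_x$. So in either mode, every $p\in\mathit{Th}(S)\setminus G$ follows in $D^1_x$ from some $U\in\mathcal B(D^1_x)$ with $U\subseteq S$. Take $V=T\cup U$, or $V=T$ if $p\in G$. This proves the claim.

In full mode, the claim shows that every minimal support belongs to $\mathcal B$, so the output is $K_{\rm der}$. In cut mode, let $K$ be the output. It contains every $\{a\}\vdash a$, and each $K$-closed set satisfies the hypothesis of the claim. So $K$ is faithful.

Finally, let $\kappa>1$ and $\gamma\Lambda^*<1$. Fix $x$ and a small $\delta>0$. By Lemma 4.2 and Proposition 4.5, the probability that $|L(x)|/n$ is within $\delta$ of $1-\eta$ while $D^0_x$ has a cone larger than $C\log n$ is $O(n^{-2})$. The same holds for $G(x)$, $s$ and $D^1_x$. By a union bound over $x$, the atom supplied by Lemma 4.1 whp passes the test in line 1. ∎

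## E Omitted Proofs of Section 3.3

**Proof of Theorem 3.5.** *Upper bounds.* If $\gamma\Lambda<1$, then (1) and Proposition 4.5 show that $\mathcal B(D_n)$ whp has polynomial size. This bounds $K_{\rm all}$ in full mode and $K_{\rm asm}$ in cut mode. Since bodies have bounded size, both sets can be generated bottom-up in time polynomial in $n$ and their size.

If $\kappa\le1$, then $\Lambda^*=\Lambda$. We obtain $K_{\rm der}$ by filtering $K_{\rm all}$, and we use $K_{\rm asm}$ as the faithful set for $i=\rm opt$. If $\kappa>1$, Proposition 4.6 covers these two cases.

*Lower bounds.* The law of $D_n$ is rich whenever $m\ge2$. If $m=1$, then $(1-\alpha)\Lambda=f'(q)\le1$, because $f(z)>z$ for $z<q$. An index can then exceed one only in full mode with $\rho>0$, and in that case the law is again rich.

Draw independent uniform atoms $p_1,p_2,\dots$, and let $p_j$ be the contrary of the $j$th assumption. The set $Z=\{p_j\mid j\le\alpha n/2\}$ is independent of the records, and whp it consists of contraries. It meets any fixed set of $\Omega(n)$ atoms in $\Omega(n)$ atoms, with probability $1-e^{-\Omega(n)}$.

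By (1), Proposition 4.4(1) now gives the bounds for $K_{\rm all}$ and $K_{\rm asm}$. For $K_{\rm der}$ and $K_{\rm opt}$, it suffices by the remark after Definition 4.3 to find $2^{\Omega(n)}$ separated sets for a contrary, closed in cut mode. If $\gamma\Lambda_0>1$, Proposition 4.4(2) provides them.

In the remaining case, $\kappa>1$ and $\gamma\Lambda_1>1$. For each atom $a$, condition on a value $G$ of $G(a)$ with $|G|/n$ close to $s$. By Lemma 4.2, Proposition 4.4(2) applies to $D^1_a$ and $Z\setminus G$. Its failure probability is exponentially small, so whp its conclusion holds for all such $a$. By Lemma 4.1, whp one of them is an assumption.

For this $a$, let $X_j$ be the separated sets for $p$ in $D^1_a$. Since $a\in G\cap\mathcal A$, every assumption set $X$ disjoint from $G$ satisfies
$$\mathit{Th}\big(X\cup(G\cap\mathcal A)\big)=G\cup\mathit{Th}_{D^1_a}(X).$$
Hence the sets $X_j\cup(G\cap\mathcal A)$ are separated for $p$ in $D_n$, and they are closed in cut mode. ∎

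**Proof of Corollary 3.6.** If $m<2w$, then $\kappa\le\beta<1$. If $\kappa\le1$, then $\Lambda^*=\Lambda$, which gives the first statement.

Now let $m\to\infty$. Then $\kappa$ grows linearly in $m$, and $\Lambda\ge(m+1)/(2w)\to\infty$. Eventually $\eta\le e^{-\kappa/2}$, so $\Lambda_0\le\eta h'(0)g'(1)\to0$. By Lemma 4.1,
$$\Lambda_1=\frac{f_0'(s)\,g'(q)}{\beta\,g'(s)}\le\frac{g'(1)}{\beta\kappa\,g'(0)}\to0.\qquad∎$$
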